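# On the sequences needed to test the existence of solutions of equilibrium problems in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Under mild convexity and continuity assumptions, Iusem, Kassay and Sosa characterized the solvability of pseudomonotone equilibrium problems in reflexive Banach spaces by a condition on the sequences whose norms tend to infinity. We determine how far this result extends among Fréchet spaces. If the norm is replaced by continuous seminorms, it fails in every non-normable Fréchet space; in $\mathbb R^{\mathbb N}$ it fails even for the variational inequality of a smooth convex program. If the condition is imposed on all sequences without bounded subsequences, the result holds precisely in the reflexive Fréchet spaces. Such sequences are graded by the countable ordinals, and our examples show that in the non-normable case no countable bound on the grade is admissible. Consequently, a separable Fréchet space has a Borel family of such sequences which suffices for all problems if and only if it is a reflexive Banach space.

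**Keywords** Equilibrium problems · Convex feasibility problems · Coercivity · Fréchet spaces

**Mathematics Subject Classification** 90C47 · 49J35 · 46A04

## 1 Introduction

The data of an *equilibrium problem* (EP) will be

– a real Fréchet space $X$, i.e., a complete metrizable locally convex space,

– a nonempty closed convex set $K\subset X$, and

– a function $f:K\times K\to\mathbb R$.

A *solution* is a point $x\in K$ with $f(x,y)\ge0$ for every $y\in K$.

Iusem, Kassay and Sosa [11] pose EP in an arbitrary Hausdorff topological vector space, with function spaces in mind, but their existence theorems concern reflexive Banach spaces. They call a function $h$ *pseudoconvex* if $h(z)\ge h(x)$ implies $h(y)\ge h(z)$ whenever $z=tx+(1-t)y$ with $0<t<1$. Their assumptions are the following, where $\bar x=\sum_i\lambda_ix_i$ is an arbitrary convex combination of points of $K$.

P1: $f$ vanishes on the diagonal.

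P2: Each $f(x,\cdot)$ is pseudoconvex and lower semicontinuous.

P3: Each $f(\cdot,y)$ is upper semicontinuous on segments.

P4: $\min_if(x_i,\bar x)\le0$.

They also consider three stronger forms of P4.

P4\*: $f$ is pseudomonotone, i.e., $f(x,y)\ge0$ implies $f(y,x)\le0$.

P4′: P4 holds, strictly so for two or more distinct points with positive weights.

P4″: $\sum_i\lambda_if(x_i,\bar x)\le0$.

Let us say that a sequence $\{x^n\}\subset K$ is *dominated* if some $u\in K$ satisfies $f(x^n,u)\le0$ for all large $n$. The existence condition introduced in [11] is

P5: Every sequence in $K$ with $\|x^n\|\to\infty$ is dominated.

In a reflexive Banach space, and under P1–P3, P5 is sufficient for solvability when P4 holds, and it is necessary and sufficient when P4\*, P4′ or P4″ holds [11, Theorems 4.2 and 4.3].

Unlike its predecessor in [12], P5 uses the norm only to express that a sequence goes to infinity. It therefore makes sense in spaces such as $\mathbb R^{\mathbb N}$, $C^\infty(\Omega)$ and $L^p_{\rm loc}(\Omega)$ ($\Omega\subset\mathbb R^d$ open, $1<p<\infty$), which are reflexive but not normable. There it has two readings.

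P5s: Every sequence in $K$ along which some continuous seminorm tends to infinity is dominated.

P5b: Every sequence in $K$ without bounded subsequences is dominated.

Both reduce to P5 in a Banach space. We ask which of them gives existence, and how many sequences have to be examined.

Our first result is a lower bound. Each sequence without bounded subsequences has an *order*, which is a countable ordinal, and the sequences in P5s are those of finite order. In every non-normable Fréchet space, and for every countable ordinal $\alpha$, we construct a problem without solutions in which all sequences of order at most $\alpha$ are dominated. The function $f$ is continuous, monotone and convex in its second argument. In $\mathbb R^{\mathbb N}$ the problem can be the variational inequality of a smooth convex function on the positive cone. In particular, P5s is not sufficient.

Our second result is the matching upper bound. With P5b in place of P5, both theorems of [11] hold in every reflexive Fréchet space, with no further assumption on $f$. If each $f(x,\cdot)$ is convex and $K$ is not a countable union of bounded sets, sufficiency does not even require P4. Thus, in a reflexive Fréchet space and under P1–P4, the absence of solutions is always certified by one sequence. The supremum of the orders needed is $1$ in a Banach space with its norm, and the first uncountable ordinal in a non-normable space. We do not treat non-metrizable spaces.

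Related conditions for noncoercive problems have been studied in [2,6,7,9,12], in normed spaces. The usual method is to solve the problem on balls, which are weakly compact, have interior points, and exhaust the space in countably many steps. In general topological vector spaces, the classical conditions confine the problem to one compact set [4], or use sequences escaping from a countable exhaustion of $K$ by compact sets, as in [3]. In a non-normable Fréchet space the bounded sets are nowhere dense, so the space has no such exhaustion. We know of no earlier version of the theorems of [11] for these spaces.

Several ideas come from elsewhere. The examples rest on Eidelheit's theorem [8] and on the diagonal argument which shows that $\mathbb R^{\mathbb N}$ is not $\sigma$-compact. Lemma 3.2 is a special case of a covering theorem of Buzyakova [5]. The alternative in Proposition 3.4 is modelled on a standard rank argument for trees (cf. [1]).

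Section 2 defines the order and presents the examples. Section 3 deals with the associated convex feasibility problem. Section 4 contains the existence theorems and the resulting characterizations of the space.

## 2 The variants of P5 and the gap between them

Fix seminorms $p_1\le p_2\le\cdots$ defining the topology of $X$, and let $\mathbb N=\{1,2,\dots\}$. A *string* is a finite, possibly empty, sequence $s=(s_1,\dots,s_k)$ in $\mathbb N$. We write $|s|$ for its length, $s|j$ for its first $j$ entries, $(s,m)$ for its extension by $m$, and $s^-$ for $s$ without its last entry. A *tree* is a set of strings closed under taking initial segments. For a string $s$ and for $\sigma\in\mathbb N^{\mathbb N}$, put
$$B_s=\{x\in X:p_j(x)\le s_j\text{ for }j\le|s|\},\qquad B_\sigma=\bigcap_kB_{\sigma|k}.$$
A set is bounded if and only if it lies in some $B_\sigma$. Also,
$$x^k\in B_{\sigma|k}\text{ for all }k\quad\Longrightarrow\quad\{x^k\}\text{ is bounded}.\tag{1}$$

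**Definition 1** A sequence $\{x^n\}$ is *escaping* if it has no bounded subsequence. In this case the tree
$$T=\{s:x^n\in B_s\text{ for infinitely many }n\}$$
has no infinite branch, by (1). Hence countable ordinals $\rho(s)$ are defined recursively by
$$\rho(s)=0\quad(s\notin T),\qquad\rho(s)=\sup_m\,\bigl(\rho(s,m)+1\bigr)\quad(s\in T).$$
The *order* of the sequence is $\rho(\emptyset)$.

The order is at most $k\in\mathbb N$ exactly when $T$ has no string of length $k$, that is, when $p_k(x^n)\to\infty$. So P5s concerns the sequences of finite order. An enumeration of the points $me_1+ne_{m+1}$ ($m,n\in\mathbb N$) of $\mathbb R^{\mathbb N}$ is an escaping sequence of infinite order. For infinite countable $\alpha$, the following condition lies between P5s and P5b.

P5($\alpha$): Every escaping sequence in $K$ of order at most $\alpha$ is dominated.

**Definition 2** We call $f$ *regular* if it is continuous on $K\times K$, satisfies P1, is convex in its second argument, and $f(x,y)\le h(y)-h(x)$ on $K\times K$ for some convex $h:K\to\mathbb R$.

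A regular $f$ is monotone, i.e., $f(x,y)+f(y,x)\le0$, and
$$\sum_i\lambda_if(x_i,\bar x)\le h(\bar x)-\sum_i\lambda_ih(x_i)\le0.$$
Thus it satisfies P1–P4, P4\* and P4″. It also satisfies P4′ if $h$ is strictly convex.

Fix a countable ordinal $\alpha$. For each countable $\beta>0$, choose ordinals $\beta[m]<\beta$ such that every $\gamma<\beta$ satisfies $\gamma\le\beta[m]$ for all large $m$. We define a tree $S$ with ordinal labels. The empty string belongs to $S$ and has label $\beta(\emptyset)=\alpha+1$. If $s\in S$ and $\beta(s)>0$, then every $(s,m)$ belongs to $S$ and has label $\beta(s)[m]$. The tree $S$ is countably infinite and has no infinite branch.

Given continuous seminorms $q_s\ge p_{|s|+1}$ ($s\in S$), put
$$W_s=\{x\in X:s_j-1\le q_{s|(j-1)}(x)\le s_j\text{ for }1\le j\le|s|\},$$
$$W_s^+=\{x\in X:|q_{s|(j-1)}(x)-s_j|\le2\text{ for }1\le j\le|s|\}.$$
The set $W_s$ is closed, and it is contained in $B_s$ and in the interior of $W_s^+$.

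**Lemma 2.1**

(i) *Every point of $X$ has a neighborhood which meets $W_s^+$ for only finitely many $s\in S$.*

(ii) *For every escaping sequence of order at most $\alpha$ there are numbers $r_s\in\mathbb N$ ($s\in S$) such that each term $x$ of the sequence satisfies $x\in W_s$ and $q_s(x)\le r_s$ for some $s\in S$.*

*Proof* (i) Given $a\in X$, let $S_a$ consist of the $s\in S$ with $|q_{s|(j-1)}(a)-s_j|\le3$ for all $j\le|s|$. This tree is finitely branching and has no infinite branch, so it is finite by König's lemma. Hence
$$V=\{x:q_s(x-a)\le1\text{ for all }s\in S_a\}$$
is a neighborhood of $a$. If $V$ meets $W_s^+$, induction on $j$ gives $s|j\in S_a$ for all $j\le|s|$.

(ii) Let $\rho$ be as in Definition 1, and call $s\in S$ *safe* if $\rho(s)<\beta(s)$. The empty string is safe. Put $r_s=1$ if $s$ is not safe. For safe $s$ there are two cases.

– If $\rho(s)=0$, only finitely many terms lie in $B_s$. Let $r_s$ bound $q_s$ on them.

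– If $\rho(s)>0$, choose $r_s$ with $\beta(s)[m]\ge\rho(s)$ for $m>r_s$. Since $\rho(s,m)<\rho(s)$, the string $(s,m)$ is safe for all $m>r_s$.

Let $x$ be a term of the sequence. Suppose that $s$ is safe and $x\in W_s$, as is the case for $s=\emptyset$. If $q_s(x)\le r_s$, we are done. Otherwise $\rho(s)>0$, and for $m=\lceil q_s(x)\rceil>r_s$ the string $(s,m)$ is safe and $x\in W_{(s,m)}$. This step can be repeated only finitely often, because $S$ has no infinite branch. ∎

We now give two examples.

*Example 1* Let $X$ be non-normable. By Eidelheit's theorem ([8]; see also [16, §26]), there is a continuous linear map of $X$ onto $\mathbb R^{\mathbb N}$. Index its coordinates by $S$. We obtain continuous linear functionals $\ell_s$ whose values can be prescribed arbitrarily and simultaneously.

Take $q_s=\max\{p_{|s|+1},|\ell_s|\}$ and numbers $c_s>0$ with $\sum_sc_s=1$. Take continuous functions $\theta_s:X\to[0,1]$ equal to $1$ on $W_s$ and to $0$ outside $W_s^+$. Define
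$$K=\{x:\ell_s(x)\ge0\text{ for all }s\in S\},\qquad h(x)=\sum_sc_se^{-\ell_s(x)},$$
$$f_1(x,y)=h(y)-h(x)-\sum_sc_s\theta_s(x)\,\Delta\bigl(\ell_s(x),\ell_s(y)\bigr),\tag{2}$$
where $\Delta(a,b)=e^{-b}-e^{-a}+e^{-a}(b-a)\ge0$.

*Example 2* Let $X=\mathbb R^{\mathbb N}$, with $p_k(x)=\max_{j\le k}|x_j|$, and let $K=[0,\infty)^{\mathbb N}$. Listing the strings according to the sum of their entries, we get an injection $k:S\to\mathbb N$ with $k(s)>k(s^-)$ for $s\ne\emptyset$. Take $q_s=p_{k(s)}$. For $s\neq\emptyset$, the sets $W_s$ and $W_s^+$ are cylinders over compact subsets of $\mathbb R^{k(s^-)}$.

Put $\chi_\emptyset=1$. For $s\ne\emptyset$, choose recursively a $C^\infty$ function $\chi_s$ of the first $k(s^-)$ coordinates, with values in $[0,1]$, which equals $1$ near $W_s$ and has support in $W_s^+\cap\{\chi_{s^-}=1\}$. This is possible because $W_s\subset W_{s^-}$. Given numbers $\varepsilon_s>0$, define
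$$G_s(x)=\chi_s(x)^2\sum_{j\le k(s)}e^{-x_j},\qquad H=\sum_s\varepsilon_sG_s,\qquad f_2(x,y)=\langle\nabla H(x),y-x\rangle.$$
By Lemma 2.1(i), near each point $H$ is a $C^\infty$ function of finitely many coordinates. In particular, $\nabla H(x)\in X^*$.

**Theorem 2.2** *For every non-normable Fréchet space and every countable ordinal $\alpha$, the function $f_1$ is regular and satisfies P5($\alpha$), and the corresponding EP has no solution.*

*Proof* The series defining $h$ converges uniformly on $K$, so $h$ is convex and continuous there, with $0<h\le1$. The sum in (2) is locally finite in $x$ by Lemma 2.1(i). Hence $f_1$ is continuous. Clearly $f_1(x,x)=0$ and $f_1(x,y)\le h(y)-h(x)$. Moreover,
$$f_1(x,y)=\sum_sc_s\Bigl[(1-\theta_s(x))\bigl(e^{-\ell_s(y)}-e^{-\ell_s(x)}\bigr)-\theta_s(x)e^{-\ell_s(x)}\ell_s(y-x)\Bigr].\tag{3}$$
This is convex in $y$, so $f_1$ is regular.

Given $x\in K$, take $y$ with $\ell_s(y)=\ell_s(x)+1$ for all $s$. Then $y\in K$ and every bracket in (3) is negative. Thus $x$ is not a solution.

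Consider an escaping sequence in $K$ of order at most $\alpha$, and let $r_s$ be given by Lemma 2.1(ii). Choose $u\in K$ with
$$\ell_s(u)=r_s+1+e^{r_s}/c_s\qquad(s\in S).$$
For each term $x$ there is $s$ with $\theta_s(x)=1$ and $\ell_s(x)\le r_s$. Since $\Delta(a,b)\ge e^{-a}(b-a-1)$, the corresponding summand in (2), with $y=u$, is at least $1$. Therefore $f_1(x,u)\le h(u)-h(x)-1<0$. ∎

If $X=\mathbb R^{\mathbb N}$ and the $\ell_s$ are the coordinates, then $h$ is strictly convex. In that case $f_1$ satisfies P4\*, P4′ and P4″ simultaneously.

**Theorem 2.3** *For every countable ordinal $\alpha$, the numbers $\varepsilon_s$ in Example 2 can be chosen so that $H$ is convex on $K$, $f_2$ is regular and satisfies P5($\alpha$), and the corresponding EP has no solution.*

*Proof* Put $w_{s,j}(x)=\chi_s(x)^2e^{-x_j}$ for $j\le k(s)$, and $w_{s,j}=0$ otherwise. We claim that for each $s\ne\emptyset$ there is $C_s>0$ such that, on $K$ and for all directions $d$,
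$$\partial_jG_s\le-w_{s,j}+C_sw_{s^-,j},\qquad G_s''(d,d)\ge\sum_j\Bigl(\tfrac12w_{s,j}-C_sw_{s^-,j}\Bigr)d_j^2.\tag{4}$$
Write $\chi=\chi_s$. Since $e^{-x_j}\le1$ on $K$, we have $\partial_jG_s\le-w_{s,j}+k(s)|\partial_j(\chi^2)|$, and
$$\begin{aligned}G_s''(d,d)&=\sum_{j\le k(s)}e^{-x_j}\bigl[\chi^2d_j^2-4\chi\,\chi'(d)\,d_j+(\chi^2)''(d,d)\bigr]\\&\ge\tfrac12\sum_jw_{s,j}d_j^2-k(s)\bigl(8\chi'(d)^2+|(\chi^2)''(d,d)|\bigr).\end{aligned}$$
The derivatives of $\chi$ which occur here are bounded, involve only the first $k(s^-)$ coordinates, and vanish outside the support of $\chi$. On that support $\chi_{s^-}=1$ and these coordinates are bounded, so $w_{s^-,j}$ has a positive lower bound there for $j\le k(s^-)$. This proves (4). For $s=\emptyset$, (4) holds with the terms containing $C_s$ omitted.

Take $\varepsilon_\emptyset=1$ and $\varepsilon_{(s,m)}=2^{-m-1}\varepsilon_s/C_{(s,m)}$, so that $\sum_m\varepsilon_{(s,m)}C_{(s,m)}\le\varepsilon_s/2$. At each point only finitely many $w_{s,j}$ are nonzero. Summing (4) with weights $\varepsilon_s$, we obtain on $K$
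$$H''(d,d)\ge0,\qquad\partial_jH\le-\tfrac12\sum_s\varepsilon_sw_{s,j}\le0.\tag{5}$$
Hence $H$ is convex on $K$, and $f_2$ is regular with $h=H$. There is no solution, because $f_2(x,x+e_1)=\partial_1H(x)\le-\frac12e^{-x_1}$.

Given an escaping sequence in $K$ of order at most $\alpha$, take $r_s$ from Lemma 2.1(ii). Choose $u\in K$ with $u_{k(s)}=2H(0)e^{r_s}/\varepsilon_s$ for all $s$. Each term $x$ satisfies $w_{s,k(s)}(x)\ge e^{-r_s}$ for some $s$, so (5) gives $\langle\nabla H(x),u\rangle\le-H(0)$. By convexity,
$$\langle\nabla H(x),-x\rangle\le H(0)-H(x)<H(0).$$
Adding the two inequalities, we get $f_2(x,u)<0$. ∎

The gap does not appear for $f(x,y)=h(y)-h(x)$, with $h$ convex and lower semicontinuous and $X$ reflexive. A minimizing sequence is then either bounded or has a subsequence of finite order, and under P5s both cases yield a minimizer. Example 2 shows that the gap already appears when a convex program is replaced by its variational inequality.

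## 3 Convex feasibility problems in reflexive Fréchet spaces

In this section $X$ is reflexive, which for a Fréchet space means that its bounded closed convex sets are weakly compact [16]. We assume P1–P3.

Say that $x$ *beats* $y$ if $f(x,y)>0$. By P2, the sets
$$L(x)=\{y\in K:f(x,y)\le0\}$$
are closed and convex. Also by P2,
$$f(x,a)\le0,\quad f(x,b)<0\quad\Longrightarrow\quad f(x,(1-t)a+tb)<0\quad(0<t<1).\tag{6}$$
For a closed convex set $C\subset K$, let $M(C)=C\cap\bigcap_{y\in C}L(y)$. This is the solution set of the convex feasibility problem on $C$. We need the following known facts.

**Lemma 3.1** *Let $C\subset K$ be nonempty, closed and convex.*

(i) *If $z\in M(C)$, then $f(z,y)\ge0$ for all $y\in C$.*

(ii) *If P4 holds and $C$ is bounded, then $M(C)\ne\emptyset$.*

(iii) *Each of P4\*, P4′ and P4″ implies both P4 and that the solution set of EP is $M(K)$.*

*Proof* Items (i) and (iii) are Lemma 3.2 and Propositions 2.1 and 3.3 of [11], which hold in any Hausdorff topological vector space. In (ii), the sets $C\cap L(y)$ are weakly compact, and by P4 those indexed by a finite set $F\subset C$ cover the convex hull of $F$. Ky Fan's lemma [10, Lemma 1] says that such a family has a common point. ∎

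**Definition 3** A set $D$ is *sparse* if it is at most countable and meets each bounded set in a finite set. For $D\subset K$, we denote by $U(D)$ the set of points of $K$ which are beaten by only finitely many points of $D$.

The set $U(D)$ is convex, being a directed union of convex sets. If $D\subset K$ is sparse and $U(D)=\emptyset$, then $D$ is infinite, and any enumeration of $D$ without repetitions violates P5b.

The next lemma replaces the exhaustion by balls. It is a case of Buzyakova's theorem that Lindelöf $\Sigma$-spaces are $D$-spaces [5], applied to the weak topology. We include a direct proof.

**Lemma 3.2** *Let $A\subset X$ be closed and convex. For each $u\in A$, let $C(u)$ be a closed convex set which does not contain $u$. Then there is a sparse set $E\subset A$ with $A\cap\bigcap_{u\in E}C(u)=\emptyset$.*

*Proof* Write $C(F)=\bigcap_{u\in F}C(u)$, with $C(\emptyset)=X$. List the strings as $s^1,s^2,\dots$, each occurring infinitely often, and put $R_0=A$. At step $n$, choose if possible a finite set $E_n\subset R_{n-1}$ with
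$$R_{n-1}\cap B_{s^n}\cap C(E_n)=\emptyset.$$
If there is none, let $E_n=\emptyset$. In either case put $R_n=R_{n-1}\cap C(E_n)$.

We claim that $R=\bigcap_nR_n$ is empty. Otherwise $R\cap B_\sigma\ne\emptyset$ for some $\sigma$. This set is weakly compact and disjoint from $C(R)$, so it is disjoint from $C(F)$ for some finite $F\subset R$. The closed convex sets $R_k\cap B_{\sigma|k}\cap C(F)$ thus decrease to the empty set. One of them is empty: otherwise a selection from them would be bounded by (1), and would have a weak cluster point lying in all of them.

Take such a $k$, and $n>k$ with $s^n=\sigma|k$. The set $F$ was a possible choice at step $n$, so $R_n\cap B_{\sigma|k}=\emptyset$. This contradicts $R\cap B_\sigma\ne\emptyset$ and proves the claim.

Let $E=\bigcup_nE_n$. Then $A\cap C(E)=R=\emptyset$. By weak compactness, each $B_\sigma$ misses $R_n$ for large $n$, and so meets only finitely many $E_n$. Hence $E$ is sparse. ∎

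**Lemma 3.3** *Let $u,v\in X$, $\delta>0$ and $x_t=u+t(v-u)$. There is $t\in(0,\delta)$ such that $p_j(x_t)\ge4^{-j}p_j(u)$ for all $j$.*

*Proof* Let $I_j$ be the set of $t\in(0,\delta)$ at which the $j$th inequality fails. If $t<t'$ belong to $I_j$, then $p_j(u)>0$, and the identity $(t'-t)u=t'x_t-tx_{t'}$ gives $t'-t\le2\delta4^{-j}$. So $\bigcup_jI_j$ has measure at most $2\delta/3$. ∎

Put $K_s=K\cap B_s$ and $K_\sigma=K\cap B_\sigma$, and order $\mathbb N^{\mathbb N}$ coordinatewise.

**Definition 4** A *scale* is a family $\{z_\sigma\}_{\sigma\in\Sigma}$ of points of $K$, with $\Sigma\subset\mathbb N^{\mathbb N}$, such that

S1: for every $\tau\in\mathbb N^{\mathbb N}$ there is $\sigma\in\Sigma$ with $\sigma\ge\tau$,

S2: for every bounded set $B$ there is $\tau\in\mathbb N^{\mathbb N}$ such that $z_\sigma\in B$ implies $\sigma\le\tau$.

**Proposition 3.4** *Suppose that P1–P4 hold and EP has no solution. Then either P5b fails, or there is a scale with $z_\sigma\in M(K_\sigma)$ for all $\sigma\in\Sigma$.*

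*Proof* Let $K_s^o=\{x\in K:p_j(x)<s_j\text{ for }j\le|s|\}$. Call a string $s$ *good* if, for every finite $F\subset K_s$, there is a sparse set $D\subset K_s\cap\bigcap_{y\in F}L(y)$ such that each point of $K_s^o$ is beaten by some point of $D$. This holds trivially if $K_s=\emptyset$.

(i) If $z\in M(K_s)$, then $s$ is good, with $D=\{z\}$. Indeed, since $z$ does not solve EP, there is $w\in K$ with $f(z,w)<0$. Suppose that $u\in K_s^o$ and $f(z,u)\le0$. By (6), $f(z,\cdot)$ is negative on the open segment from $u$ to $w$. This segment meets $K_s$, contrary to Lemma 3.1(i).

(ii) Suppose that $K_s\ne\emptyset$ and $M(K_s)=\emptyset$. Each point of $K_s$ is then beaten by some point of $K_s$. By Lemma 3.2 there is a sequence $\{y^s_i\}\subset K_s$ with $K_s\cap\bigcap_iL(y_i^s)=\emptyset$. Put
$$F_{s,m}=\{y^s_1,\dots,y^s_m\}\cap K_{(s,m)},\qquad N_{s,m}=K_s\cap\bigcap_{y\in F_{s,m}}L(y).$$
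Each $y_i^s$ belongs to $F_{s,m}$ for all large $m$. Hence, by weak compactness,
$$\text{each bounded set meets }N_{s,m}\text{ for only finitely many }m.\tag{7}$$

(iii) In the situation of (ii), suppose that $(s,m)$ is good for infinitely many $m$. Let $F\subset K_s$ be finite. For each such $m$ large enough that $F\subset K_{(s,m)}$, apply the definition of goodness to $F\cup F_{s,m}$. We obtain sparse sets $D_m\subset N_{s,m}\cap\bigcap_{y\in F}L(y)$.

By (7), their union $D$ is sparse, and no point lies in infinitely many $D_m$. Every point of $K_s^o$ belongs to $K^o_{(s,m)}$ for all large $m$, so it is beaten by infinitely many points of $D$. In particular, $s$ is good.

(iv) By Lemma 3.1(i), $M(K)=\emptyset$, so (ii) applies to the empty string. If infinitely many strings of length one are good, then (iii) gives a sparse $D$ with $U(D)=\emptyset$, and P5b fails.

Assume the contrary. By (i)–(iii), whenever $s$ is empty or not good, the sets $N_{s,m}$ are defined and only finitely many $(s,m)$ are good. Fix $a\in K$. Let $\Sigma$ consist of those $\sigma$ for which no $\sigma|k$ with $k\ge1$ is good, and
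$$\{a\}\cup F_{\sigma|k,\,\sigma_{k+1}}\subset K_\sigma\qquad(k\ge0).$$

To verify S1, choose $\sigma_{k+1}\ge\tau_{k+1}$ recursively. We take it so large that $\sigma|(k+1)$ is not good and $\sigma_{k+1}$ bounds $p_{k+1}$ on the finite set $\{a\}\cup\bigcup_{j<k}F_{\sigma|j,\,\sigma_{j+1}}$. Since $F_{s,m}\subset K_{(s,m)}$ by definition, the resulting $\sigma$ belongs to $\Sigma$.

For $\sigma\in\Sigma$, Lemma 3.1(ii) provides $z_\sigma\in M(K_\sigma)$. This point lies in $N_{\sigma|k,\,\sigma_{k+1}}$ for all $k\ge0$. If $B$ is bounded, (7) and induction on $k$ show that $\{\sigma|k:\sigma\in\Sigma,\ z_\sigma\in B\}$ is finite for every $k$. This gives S2. ∎

## 4 Existence results

We first show that the second alternative in Proposition 3.4 also contradicts P5b.

**Lemma 4.1** *Suppose that $X$ is reflexive, P1–P3 hold and EP has no solution. Let $\{z_\sigma\}_{\sigma\in\Sigma}$ be a scale, and assume that*

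(a) *$z_\sigma\in M(K_\sigma)$ for all $\sigma\in\Sigma$, or*

(b) *$f(x,\cdot)$ is convex for all $x\in K$.*

*Then P5b fails.*

*Proof* In steps (i)–(iii) we fix $u\in K$, together with $w\in K$ such that $f(u,w)<0$.

(i) Let $\sigma\in\Sigma$ be such that $u,w\in K_\sigma$. We claim that $u$ is beaten by a convex combination $x$ of $u$, $w$ and $z_\sigma$ which gives positive weight to $z_\sigma$ and satisfies
$$p_j(x)\ge4^{-j}p_j(u)\quad\text{for all }j.\tag{8}$$

Put $v=(1-\lambda)w+\lambda z_\sigma$ and $x_t=u+t(v-u)$. In case (a), take $\lambda=1/2$. We have $f(x_t,w)<0$ for small $t>0$ by P3, and $f(x_t,z_\sigma)\le0$ because $x_t\in K_\sigma$. Hence $f(x_t,v)<0$ by (6). In case (b), convexity gives $f(u,v)<0$ for small $\lambda>0$, and P3 again gives $f(x_t,v)<0$ for small $t>0$.

In both cases $f(x_t,u)>0$ for small $t>0$, since otherwise (6) would yield $f(x_t,x_t)<0$. The claim now follows from Lemma 3.3.

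(ii) For $y\in K$ and $k,r\in\mathbb N$, call $(x,\sigma)$ a *$(k,r)$-witness* for $y$ if

– $\sigma\in\Sigma$, $\sigma_k\ge r$ and $y\in K_\sigma$,

– $x$ is a convex combination of $u$, $w$ and $z_\sigma$ with weight at least $1/k$ on $z_\sigma$, and

– $x$ satisfies (8) and beats $y$.

Let $V_k=\{y\in K:p_k(y-u)\le1/k\}$. We claim that, for some $k$, every $y\in V_k$ has a $(k,r)$-witness for every $r$.

Otherwise, for each $k$ there are $y^k\in V_k$ and $r_k$ such that $y^k$ has no $(k,r_k)$-witness. Then $y^k\to u$, so this sequence is bounded. By S1, there is $\sigma\in\Sigma$ with $\sigma_k\ge r_k$ for all $k$ such that $K_\sigma$ contains $u$, $w$ and all the $y^k$. Take $x$ from (i). Since $f(x,\cdot)$ is lower semicontinuous, $x$ beats $y^k$ for large $k$. The weight of $z_\sigma$ in $x$ is also at least $1/k$ for large $k$. Then $(x,\sigma)$ is a $(k,r_k)$-witness for $y^k$, a contradiction.

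(iii) Fix $k$ as in (ii), and choose witnesses $(x(y,r),\sigma(y,r))$ for all $y\in V_k$ and $r\in\mathbb N$. For each $r$, apply Lemma 3.2 with $A=V_k$ and $C(y)=L(x(y,r))$. We obtain a sparse set $E_r\subset V_k$ such that every point of $V_k$ is beaten by some $x(y,r)$ with $y\in E_r$. Put
$$D(u)=\{x(y,r):r\in\mathbb N,\ y\in E_r\}.$$

Let $B$ be bounded, and consider the pairs $(y,r)$ with $y\in E_r$ and $x(y,r)\in B$. The corresponding points $z_{\sigma(y,r)}$ form a bounded set, because
$$p_j(z_{\sigma(y,r)})\le k\bigl(p_j(x(y,r))+p_j(u)+p_j(w)\bigr).$$
By S2, there is $\tau$ with $\sigma(y,r)\le\tau$ for all these pairs. Hence $r\le\tau_k$ and $y\in E_r\cap B_\tau$, so there are only finitely many such pairs.

It follows that $D(u)$ is sparse and that each of its points arises from only finitely many pairs. Every point of $V_k$ is therefore beaten by infinitely many points of $D(u)$. Since $V_k$ is a neighborhood of $u$ in $K$, the closed convex set $\overline{U(D(u))}$ does not contain $u$.

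(iv) Apply Lemma 3.2 once more, with $A=K$ and $C(u)=\overline{U(D(u))}$. Let $E$ be the resulting sparse set, and put $D=\bigcup_{u\in E}D(u)$. Then
$$U(D)\subset\bigcap_{u\in E}U(D(u))=\emptyset.$$
If $D(u)$ meets a bounded set $B$, then (8) gives $p_j(u)\le4^j\sup_Bp_j$ for all $j$. Only finitely many $u\in E$ satisfy these inequalities. Thus $D$ is sparse, and P5b fails. ∎

**Theorem 4.2** *Let $X$ be a reflexive Fréchet space. If P1–P4 and P5b hold, then EP has a solution.*

*Proof* Otherwise Proposition 3.4 provides a scale as in case (a) of Lemma 4.1, and that lemma contradicts P5b. ∎

**Theorem 4.3** *Let $X$ be a reflexive Fréchet space, and let $f$ satisfy P1–P3 and one of P4\*, P4′ and P4″. Then P5b is necessary and sufficient for the existence of a solution of EP.*

*Proof* By Lemma 3.1(iii), P4 holds, so Theorem 4.2 gives sufficiency. Necessity is obtained as in [11]: by the same lemma a solution belongs to $M(K)$, and hence dominates every sequence. ∎

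On large feasible sets, the same argument dispenses with monotonicity.

**Theorem 4.4** *Let $X$ be a reflexive Fréchet space, and suppose that $K$ is not a countable union of bounded sets. If P1–P3 and P5b hold and each $f(x,\cdot)$ is convex, then EP has a solution.*

*Proof* By case (b) of Lemma 4.1, it suffices to find a scale. Fix $a\in K$ and put $A_k=\{v\in K-a:p_k(v)\le1\}$. Each $A_k$ is unbounded, because $K-a\subset\bigcup_nnA_k$. So there are indices $k_1<k_2<\cdots$ such that $p_{k_{j+1}}$ is unbounded on $A_{k_j}$.

Given $\sigma\in\mathbb N^{\mathbb N}$, choose $v^j\in A_{k_j}$ recursively, so that
$$p_{k_{j+1}}\Bigl(\sum_{i\le j}2^{-i}v^i\Bigr)\ge\sigma_j+1.$$
The series $z_\sigma=a+\sum_i2^{-i}v^i$ converges to a point of $K$. Since $p_{k_{j+1}}(v^i)\le1$ for $i>j$, we have $p_{k_{j+1}}(z_\sigma-a)\ge\sigma_j$ for all $j$. Hence S1 and S2 hold with $\Sigma=\mathbb N^{\mathbb N}$. ∎

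By Baire's theorem, Theorem 4.4 applies to $K=X$ whenever $X$ is reflexive and non-normable. Its conclusion is false for $K=X=\ell^2$. To see this, let $\Phi$ be Kakutani's continuous self-map of the unit ball without fixed points [14], and let $P$ be the projection onto the ball. For $f(x,y)=\langle x-\Phi(Px),y-x\rangle$ there is no solution, although $f(x,0)\le0$ whenever $\|x\|\ge1$.

We close by combining the upper and lower bounds. Call a family $\mathcal F$ of escaping sequences in $X$ a *test family* if, for every $K$ and every $f$ satisfying P1–P4, EP has a solution whenever all members of $\mathcal F$ contained in $K$ are dominated.

**Corollary 4.5** *Let $X$ be a Fréchet space.*

(i) *$X$ has a test family if and only if it is reflexive.*

(ii) *$X$ has a test family whose orders are bounded by a countable ordinal if and only if it is reflexive and normable.*

(iii) *If $X$ is separable, it has a test family which is a Borel subset of $X^{\mathbb N}$ if and only if it is reflexive and normable. The same holds with "analytic" in place of "Borel".*

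*These statements remain true if only regular functions $f$ are admitted in the definition of a test family.*

*Proof* If $X$ is reflexive, the family of all escaping sequences is a test family by Theorem 4.2. If $X$ is also normable, some $p_k$ is a norm defining its topology. This family is then the Borel set of sequences with $p_k(x^n)\to\infty$, and its members have order at most $k$.

If $X$ is not reflexive, it contains a bounded closed convex set $K$ which is not weakly compact. By James's theorem for complete locally convex spaces [13], some $\ell\in X^*$ does not attain its infimum on $K$. The regular function $f(x,y)=\ell(y-x)$ gives a problem without solutions, and $K$ contains no escaping sequence. So there is no test family.

If $X$ is not normable, Theorem 2.2 excludes every test family whose orders have a countable bound. This completes (i) and (ii).

For (iii), let $\mathcal F\subset X^{\mathbb N}$ be an analytic family of escaping sequences. The map which sends a sequence to the tree $T$ of Definition 1 is Borel, because the sets $B_s$ are closed. The image of $\mathcal F$ is thus an analytic set of trees without infinite branches. By the boundedness theorem [15, Theorem 31.2], the ranks of the trees in such a set are bounded by a countable ordinal. The order of a sequence is $1+\gamma$, where $\gamma$ is the rank of the root of its tree, so the orders in $\mathcal F$ have a countable bound as well. The conclusion follows from (ii). ∎
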